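# When Can Ruin Be Foreseen through Noise? A Sharp Threshold for the Exit Time of a Partially Observed Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-dimensional controlled diffusion, with uncontrolled volatility $\beta>0$ and bounded drift-to-volatility ratio, is stopped at the time $\tau$ when it reaches a floor $\zeta$. It is observed through a sensor $h$ in independent white noise, and through jumps of finite Hellinger energy. We prove that either $\tau$ is predictable in the observation filtration, or its conditional law given all observations has full support. If $(x-\zeta)h(x)/\beta(\zeta)\to c\ge 0$ at the floor, the two cases are separated by a universal constant $c_*\in(\sqrt2,\sqrt\pi)$. The time $\tau$ is predictable for $c>c_*$, and for $c=c_*$ under a square-Dini condition. For $c<c_*$ its conditional law has full support and exact dimension $1-I(c)$. Here $I$ is a filtering functional of the three-dimensional Bessel process and $I(c_*)=1$. We give applications to the Zakai equation with absorbing boundary, to default intensities and to optimal consumption.

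**AMS Subject Classification:** 60G35, 60G30, 60H15, 93E20, 91G40.

**Key words:** non-linear filtering, Zakai equation, predictable time, partial observation control, Bessel process, multiplicative chaos.

## 1 Introduction

The purpose of this paper is to decide when an agent who sees a diffusion only through noise can be sure of stopping before it reaches a floor. The question comes from the last example of Meyer-Brandis, Menoukeu Pamen, Proske and Salleh [12, Section 4.3]. There an investor observes wealth through white noise and jumps, wealth is required to stay above a level $\zeta$, and the problem is turned into the control of a Zakai equation on a half-line. Whether the observations allow the investor to respect the floor is not discussed. Our question is thus whether the hitting time $\tau$ of $\zeta$ is predictable in the observation filtration.

We work in dimension one, with independent observation noise and uncontrolled volatility $\beta$. When the jumps have finite Hellinger energy, the answer is all or nothing: $\tau$ is predictable, or else no positive time read off the observations is sure to precede it. Sensors that are bounded near $\zeta$, as in [12], fall into the second case. One might expect the first case as soon as the signal has infinite energy up to $\tau$. This is true for a counting observation, but false in white noise. For $h(x)=c\beta(\zeta)/(x-\zeta)$ the energy is infinite for every $c>0$, yet $\tau$ is predictable if and only if $c\ge c_*$. The constant $c_*$ does not depend on the coefficients or the control. We characterize it by a filtering problem and show that $\sqrt2<c_*<\sqrt\pi$; we have no closed form for it. The leverage ratio $x/(x-\zeta)$ of a firm with debt $\zeta$ has exactly this critical singularity.

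Hitting times under noisy observation have been much studied in credit risk, following Duffie and Lando [7]. Çetin [4] proves that $\tau$ is totally inaccessible and has an intensity when the sensor is Lipschitz. Benjamini and Shamov [1] use Bessel time reversal to show that the time at which one Brownian motion hits another has a singular conditional law. To our knowledge, neither a transition to predictability under independent white noise nor the dimension below it has been obtained before. The closest threshold is that of Davis and Monroe [6], whose problem was completed by Yaskov [17]. It concerns a *known* square-root signal started at an independent random time, and is governed by the energy of that signal. Our signal is itself a hidden process. Its threshold lies strictly between the values $\sqrt2$ and $\sqrt\pi$ given by its energy and by the energy of its mean.

Several ideas below are borrowed. The link between random shifts of Wiener measure and multiplicative chaos is developed by Shamov [15]. The second moment estimate on good points follows Berestycki [2]. The small shift used at criticality is in the spirit of Chatterjee [5], and Section 4.1 is related to Föllmer's exit measure [8].

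The paper is arranged as follows. Section 2 describes the model. Section 3 contains the dichotomy (Theorem 5), a likelihood criterion (Theorem 6), the threshold (Theorem 9) and the dimension formula (Theorem 10). Section 4 treats default intensities, counting observations and the consumption problem of [12].

## 2 Framework

Fix $\zeta\in\mathbb R$, a horizon $T$, a Borel set $U\subset\mathbb R$ and a Lévy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$. Put $G=(\zeta,\infty)$. Up to the time $\tau=\inf\{t:X_t=\zeta\}$ the state and the observation satisfy

$$dX_t=\alpha(X_t,u_t)\,dt+\beta(X_t)\,dB^X_t,\qquad dZ_t=h(X_t)\,dt+dB^Z_t. \tag{2.1}$$

One also observes a random measure $N$ with compensator $\lambda(X_t,\xi)\,dt\,\nu(d\xi)$. In [12] the jumps are added to $Z$; we record them separately. After $\tau$ both channels carry pure noise, that is, $h=0$ and $\lambda=1$. We always assume:

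1. $\beta\in C^1([\zeta,\infty))$ is positive with bounded derivative, $\alpha$ is Borel, and $\alpha/\beta$ is bounded on $[\zeta,\infty)\times U$.
2. $h$ is Borel and locally bounded on $G$, and $\int_\zeta^{\zeta+1}(x-\zeta)|h(x)|\,dx<\infty$.
3. $\lambda>0$ is Borel, and $e(x):=\int(\sqrt{\lambda(x,\xi)}-1)^2\,\nu(d\xi)$ is locally bounded on $G$.

We use the weak formulation. Let $X_0\in G$ have any law, and let $B,B^Z$ be Brownian motions, all three independent under $P$. With $F(x)=\int_\zeta^x dy/\beta(y)$, let $\tau$ be the first zero of $F(X_0)+B$ and set

$$X_t=F^{-1}\big(F(X_0)+B_{t\wedge\tau}\big),\qquad Z_t=\int_0^{t\wedge\tau}h(X_s)\,ds+B^Z_t .$$

Given $X_0,B,B^Z$, let $N$ be Poisson with the intensity above. Denote by $(\mathcal G_t)_{t\ge0}$ the usual augmentation of the filtration of $(Z,N)$. A control is a $U$-valued $(\mathcal G_t)$-predictable process $u$. It defines

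$$\frac{dP^u}{dP}=\exp\Big(\int_0^{T\wedge\tau}b\,dB-\frac12\int_0^{T\wedge\tau}b^2\,dt\Big),\qquad b=\frac{\alpha(X,u)}{\beta(X)}-\frac{\beta'(X)}2 .$$

Since $b$ is bounded, $P^u$ is equivalent to $P$, and (2.1) holds under $P^u$ on $[0,T\wedge\tau]$.

**Definition 1.** The time $\tau$ is *predictable* if there are $(\mathcal G_t)$-stopping times $\rho_n<\tau$ with $\rho_n\uparrow\tau$ a.s. It is *hidden* if $P(\tau\in J\mid\mathcal G_\infty)>0$ a.s. for every nonempty open interval $J\subset(0,\infty)$.

If $\tau$ is hidden, every $\mathcal G_\infty$-measurable time $\rho\le\tau$ vanishes a.s., because for $q>0$

$$0=P(\tau<q<\rho)=E\big[1_{\{\rho>q\}}P(\tau<q\mid\mathcal G_\infty)\big]. \tag{2.2}$$

The two properties therefore exclude each other. Both are unchanged by an equivalent change of measure, so they do not depend on the control.

## 3 A Threshold for the Predictability of the Exit Time

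### 3.1 Some facts on Bessel processes and shifts of Wiener measure

Let $w$ be Wiener measure on paths indexed by $[0,\infty)$, $(\mathcal W_t)$ the coordinate filtration and $\mathcal H$ the Cameron–Martin space. Let $R$ be a three-dimensional Bessel process started at $0$ and $W$ an independent Brownian motion. Throughout, $\varepsilon=e^{-v}$. We use the following known facts.

**(F1)** Let $S$ be a Brownian motion started in $(0,\infty)$, with first zero $\tau$, and let $g\ge0$ be Borel and locally bounded on $(0,\infty)$. Then $\int_0^\tau g(S_t)\,dt$ and $\int_0^1g(R_s)\,ds$ are a.s. finite if $\int_0^1yg(y)\,dy<\infty$, and a.s. infinite otherwise [13].

**(F2)** Given $S_0=x$, the time $\tau$ has density $f_x(t)=x(2\pi t^3)^{-1/2}e^{-x^2/2t}$. Given also $\tau=t$, the path $(S_{t-s})_{s\le t}$ is a three-dimensional Bessel bridge from $0$ to $x$ [14]. Its law on $[0,t/2]$ is equivalent to that of $R$.

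**(F3)** Brownian scaling acts ergodically on $(R,W)$. As $ER_1^{-2}=1$ and $ER_1^{-1}=\sqrt{2/\pi}$, a.s.

$$\frac1v\int_\varepsilon^1\frac{ds}{R_s^2}\to1,\qquad\frac1v\int_\varepsilon^1\frac{ds}{\sqrt s\,R_s}\to\sqrt{2/\pi}\qquad(v\to\infty).\tag{3.1}$$

**(F4)** Let $a,a'$ be processes with locally integrable paths, independent of $W$. If their laws are equivalent, or if $\int_0^\infty(a-a')^2ds<\infty$ a.s., then $\int_0^\cdot a\,ds+W$ and $\int_0^\cdot a'\,ds+W$ have equivalent laws. A Borel set that is invariant, up to $w$-null sets, under a dense set of shifts in $\mathcal H$ has $w$-measure $0$ or $1$. These follow from the Cameron–Martin theorem and zero–one law [3].

**(F5)** Let $(\mathcal A_v)$ be increasing $\sigma$-fields, with $v$ in a countable set of reals. The densities on $\mathcal A_v$ of two equivalent probability measures converge a.s. to a limit in $(0,\infty)$. If events $E_v$ hold a.s. for all large $v$, then $P(E_v\mid\mathcal A_v)\to1$ a.s. Both statements follow from martingale convergence.

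**(F6)** If $S_n$ are the partial sums of a stationary sequence, then $\liminf S_n/n>0$ a.s. on $\{S_n\to+\infty\}$ [9].

### 3.2 Assumptions

In Section 3 we add the requirement that the jumps have finite Hellinger energy:

4. $\int_\zeta^{\zeta+1}(x-\zeta)\,e(x)\,dx<\infty$.

By (F1), $\int_0^\tau e(X_t)\,dt<\infty$ a.s. Two Poisson measures with equivalent intensities at finite Hellinger distance have equivalent laws [16]. Hence, after an equivalent change of measure which preserves the law of $(X,Z)$, $N$ is independent of $(X,Z)$ and can be discarded.

Define the *local signal-to-noise ratio*

$$c(x)=\frac{(x-\zeta)h(x)}{\beta(\zeta)} .$$

Since $F(x)=(x-\zeta)/\beta(\zeta)+O((x-\zeta)^2)$, our hypotheses on $c(x)$ will be unchanged if $X$ is replaced by $F(X)$ and $h$ by $h\circ F^{-1}$. In the proofs we therefore use the *reduced model*: $\zeta=0$, $X$ is a Brownian motion stopped at $0$, and only $Z$ is observed.

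### 3.3 A backward representation of the filter

Let $\mathbb D_n=2^{-n}\{0,1,2,\dots\}$ and $\mathbb D=\bigcup_n\mathbb D_n$. The letters $p,q$ denote elements of $\mathbb D$. Let $z$ be a Wiener path independent of $X$, and put

$$\Phi_q(g)=E\Big[1_{\{q<\tau\}}\,g(X_q)\exp\Big(\int_0^qh(X_s)\,dz_s-\frac12\int_0^qh(X_s)^2ds\Big)\,\Big|\,z\Big].$$

This is the Kallianpur–Striebel formula for the Zakai equation $d\Phi=\frac12\Phi''dt+h\Phi\,dz$ with absorption at $0$. We use only the formula, and fix a version that is a $\mathcal W_q$-measurable kernel. Set

$$M_q=\Phi_q(1),\qquad\ell^t_q=\Phi_q\big(f_\cdot(t-q)\big)\quad(t>q),\qquad f(t)=Ef_{X_0}(t).$$

Let $P^t$ be the law of $Z$ given $\tau=t$.

**Lemma 2.** *On $\mathcal W_q$, the measure $P(Z\in\cdot\,,\tau>q)$ has $w$-density $M_q$, and $P^t$ has $w$-density $\ell^t_q/f(t)$. Under $w$, $M$ is a supermartingale and $(\ell^t_q)_{q<t}$ is a martingale with mean $f(t)$. For $q<t\le s$,*

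$$M_q=\int_q^\infty\ell_q^{t'}dt',\qquad(t-q)\,\ell^t_q\le M_q,\qquad\ell^t_q\le\Big(\frac{s-q}{t-q}\Big)^{3/2}\ell^s_q.\tag{3.2}$$

*Moreover, $M_q(Z)$ is $P$-a.s. bounded on compact subsets of $[0,\tau)$.*

**Proof.** The densities come from the Cameron–Martin formula, applied given $X$, and from the Markov property. They imply the martingale statements. The relations (3.2) hold for $f_x$ and are integrated against $\Phi_q$. Finally, $\sup_qM_q<\infty$ $w$-a.s., and $P(Z\in\cdot\,,\tau>p)\ll w$ on $\mathcal W_p$ for every $p$. ∎

Seen backward from $\tau$, the observation resembles

$$Y_s=\int_0^sh(R_r)\,dr+W_s .$$

Let $\Pi$ be the law of $Y$, and let $\mathcal Y_{a,b}$ be generated by its increments on $[a,b]$. For $0<a<b<\infty$ let $L_{a,b}>0$ be the density of $\Pi$ with respect to $w$ on $\mathcal Y_{a,b}$, chosen continuous in $a$. Put $L_\varepsilon=L_{\varepsilon,1}$. Let $\widetilde L_\varepsilon$ be the corresponding density on $\mathcal Y_{\varepsilon,1}$ of $\Pi(\,\cdot\mid\mathcal Y_{1,\infty})$. We write $\asymp$ when a ratio converges a.s. to a limit in $(0,\infty)$.

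**Proposition 3.** *(i) Under $\Pi$, $L_{\varepsilon,b}\asymp L_\varepsilon\asymp\widetilde L_\varepsilon$ as $\varepsilon\downarrow0$, for every $b>0$.*

*(ii) Under $P^t$, the law of $Z^t=(Z_t-Z_{t-s})_{s\le t}$ is equivalent to $\Pi$ on $\mathcal Y_{0,t}$, and $\ell^t_q\asymp L_{t-q,t}(Z^t)$ as $q\uparrow t$.*

**Proof.** (i) The measure $\Pi$ is equivalent to the product of its restrictions to $\mathcal Y_{0,b}$ and $\mathcal Y_{b,\infty}$. Indeed, by (F4) we may delete the signal on $[b/2,2b]$. The joint law of $R|_{[0,b/2]}$ and $R|_{[2b,\infty)}$ is equivalent to the product of its marginals, because the transition densities of $R$ are positive.

For $b<b'$, the density of $\Pi$ with respect to this product is $L_{\varepsilon,b'}/(L_{\varepsilon,b}L_{b,b'})$ on $\mathcal Y_{\varepsilon,b'}$. For $b=1$ it is $\widetilde L_\varepsilon/L_\varepsilon$ on $\mathcal Y_{\varepsilon,\infty}$. Apply (F5).

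(ii) Delete the signal of $Z^t$ on $[t/2,t]$ and use (F2) and (F4). This gives the equivalence. The density on $\mathcal Y_{t-q,t}$ is $\ell^t_q/(f(t)L_{t-q,t})$, and (F5) applies again. ∎

Thus, up to a random constant and an equivalent change of measure, $\ell^\tau_q(Z)$ behaves as $q\uparrow\tau$ like $L_\varepsilon(Y)$ with $\varepsilon=\tau-q$.

### 3.4 A dichotomy and a likelihood criterion

For $t>0$ let $t_n$ be the largest element of $\mathbb D_n$ strictly below $t$. Consider sets $H^t_q\in\mathcal W_q$, $q<t$, decreasing in $q$ and jointly measurable in $(t,z)$. Put

$$H^t=\bigcap_{q<t}H^t_q,\qquad A_n(dt)=1_{H^t_{t_n}}\,\ell^t_{t_n}\,dt .$$

**Lemma 4.** *Let $J$ be an interval with $\sup_nE_w[A_n(J)^2]\le C$. Then $P(Z\in\cdot\,,\ \tau\in J,\ Z\in H^\tau)$ has a $w$-density whose second moment is at most $C$.*

**Proof.** Let $Z^{(n)}=\int_0^{\cdot\wedge\tau_n}h(X_s)\,ds+B^Z$, which tends to $Z$ uniformly. Given $\tau=t$, it equals $Z$ on $[0,t_n]$ and continues as an independent Brownian motion. By Lemma 2, for bounded continuous $\phi$,

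$$\big|E[\phi(Z^{(n)});\ \tau\in J,\ Z\in H^\tau_{\tau_n}]\big|=|E_w[\phi A_n(J)]|\le\sqrt C\,\|\phi\|_{L^2(w)} .$$

Let $n\to\infty$ and use the Riesz representation theorem. ∎

**Theorem 5.** *Under conditions 1–4 exactly one of the following holds.*

*(a) The law of $Z$ is equivalent to $w$, and $\tau$ is hidden.*

*(b) The law of $Z$ is singular to $w$, and $\tau$ is predictable.*

**Proof.** *Step 1: the law of $Z$ is absolutely continuous or singular.* Put $\eta^t_s=\int_0^{s\wedge t}h(R_{t-r})\,dr$ and let $Q^t$ be the law of $\eta^t+W$. By Proposition 3, $Q^t\sim P^t$, so the law of $Z$ is equivalent to $Q=\int_0^\infty e^{-t}Q^t\,dt$. Choose a Borel set $D$ with $w(D)=0$ and $Q(\cdot\setminus D)\ll w$. It is unique up to $Q$-null sets.

Both $Q$ and $w$ are quasi-invariant under $\mathcal H$. Hence every shift of $D$ by an element of $\mathcal H$ equals $D$ up to a $Q$-null set. Taking a countable dense set of shifts and using (F4), we get

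$$d(t,R):=w(D-\eta^t)\in\{0,1\}\quad\text{for a.e. }(t,R).$$

If two paths $R$ agree near $0$, their functions $\eta^t$ differ by an element of $\mathcal H$. So $\{d(t,R)=0\}$ is a germ event of $R$. By Blumenthal's law, $Q^t(D)\in\{0,1\}$ for a.e. $t$.

Let $\Theta=\{t>0:Q^t(D)=0\}$. The mixture of the $Q^t$ over $\Theta$ is absolutely continuous, and the mixture over $\Theta^c$ is singular. By (F4), $Q^{t+s}$ is equivalent to the law of a Brownian piece of length $s$ followed by an independent path with law $Q^t$. The mixtures over $\Theta+s$ and $\Theta^c+s$ are therefore absolutely continuous and singular, respectively. It follows that $1_\Theta(t+s)=1_\Theta(t)$ for a.e. $t$, for every $s>0$. So $1_\Theta$ is a.e. constant.

*Step 2: the absolutely continuous case.* For a nonempty open interval $J$, the nonzero measure $P(Z\in\cdot\,,\tau\in J)$ is quasi-invariant under $\mathcal H$. By (F4) its density is positive $w$-a.s. This gives (a).

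*Step 3: the singular case.* Take $H^t_q=H_q=\{M_p\le K\text{ for all }p\le q\}$. Then $A_n((0,\infty))=\sum_{q\in\mathbb D_n}a_q$, where

$$a_q=1_{H_q}\int_q^{q+2^{-n}}\ell^t_q\,dt$$

is $\mathcal W_q$-measurable. By Lemma 2,

$$E_w\Big[\sum_{p\in\mathbb D_n,\ p\ge q}a_p\,\Big|\,\mathcal W_q\Big]\le1_{H_q}M_q\le K .$$

Hence $E_w[(\sum a_q)^2]\le2K\,E_w\sum a_q\le2K$. By Lemma 4, the measure $P(Z\in\cdot\,,\ \sup_{q<\tau}M_q(Z)\le K)$ is absolutely continuous, and so it is zero.

Thus $\sup_{q<\tau}M_q(Z)=\infty$ a.s., while $M_q(Z)$ is bounded on compact subsets of $[0,\tau)$. The stopping times

$$\rho_n=\inf\{q\in\mathbb D:M_q(Z)>n\}\tag{3.3}$$

satisfy $\rho_n<\tau$ and $\rho_n\uparrow\tau$. ∎

**Theorem 6.** *Assume conditions 1–4, and let $L_\varepsilon$ be the backward likelihood of the reduced model.*

*(i) If $\limsup_{\varepsilon\downarrow0}\varepsilon L_\varepsilon=\infty$ with positive $\Pi$-probability, then $\tau$ is predictable.*

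*(ii) Let $\psi>0$ be nonincreasing on $(0,\infty)$ and integrable at $0$. If $L_\varepsilon=O(\psi(\varepsilon))$ with positive $\Pi$-probability, then $\tau$ is hidden.*

*(iii) If $\liminf_{x\downarrow\zeta}c(x)>0$, then $\tau$ is hidden if and only if $\varepsilon L_\varepsilon\to0$ $\Pi$-a.s.*

**Proof.** (i) By Proposition 3 and (3.2), $\sup_qM_q(Z)=\infty$ with positive probability. This event is $w$-null, so case (a) of Theorem 5 is impossible.

(ii) Take

$$H^t_q=\{\ell^t_p\le K\psi(t-p)\text{ for all }p\le q\}.\tag{3.4}$$

By Proposition 3 and Lemma 2, $P(Z\in H^\tau)>0$ for large $K$. For $s<t$, conditioning on $\mathcal W_{s_n}$ gives

$$E_w\big[\ell^s_{s_n}1_{H^t_{t_n}}\ell^t_{t_n}\big]\le E_w\big[\ell^s_{s_n}1_{H^t_{s_n}}\ell^t_{s_n}\big]\le K\psi(t-s)f(s).$$

For every bounded interval $J$ we obtain

$$E_w[A_n(J)^2]\le2K\,P(\tau\in J)\int_0^{|J|}\psi(r)\,dr.\tag{3.5}$$

By Lemma 4 the law of $Z$ has a nonzero absolutely continuous part, which excludes case (b).

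(iii) Let $\varphi(s)=s^{-1/2}(1+\log(1/s))^{-3/4}1_{(0,1]}(s)$, which is in $L^2$. By (F4), $Y^+=Y+\int_0^\cdot\varphi\,ds$ has a law equivalent to $\Pi$. Bayes' formula gives

$$L_\varepsilon(Y^+)=L_\varepsilon(Y)\,E\Big[\exp\int_\varepsilon^1\varphi(s)h(R_s)\,ds\ \Big|\ \mathcal Y_{\varepsilon,1}\Big].$$

By (3.1) and integration by parts, $\int_\varepsilon^1\varphi(s)R_s^{-1}ds\sim4\sqrt{2/\pi}\,v^{1/4}$ a.s. So there is a constant $\kappa>0$ such that $\int_\varepsilon^1\varphi\,h(R)\,ds\ge2\kappa v^{1/4}$ for all large $v$, a.s. Using (F5) along rational $v$, and then continuity, we find

$$L_\varepsilon(Y^+)\ge e^{\kappa v^{1/4}}L_\varepsilon(Y)\quad\text{for all large }v,\ \text{a.s.}\tag{3.6}$$

Suppose $\limsup\varepsilon L_\varepsilon(Y)>0$ with positive probability. Then $\limsup\varepsilon L_\varepsilon(Y^+)=\infty$ with positive probability. By equivalence the same is true for $Y$, and (i) applies.

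Otherwise $\varepsilon L_\varepsilon\to0$ a.s., for $Y$ and hence for $Y^+$. Then (3.6) gives $L_\varepsilon(Y)=O(\varepsilon^{-1}e^{-\kappa v^{1/4}})$. This bound is integrable and monotone near $0$, so (ii) applies. ∎

### 3.5 The critical signal-to-noise ratio

For $c\ge0$ take $Y_s=c\int_0^sR_r^{-1}dr+W_s$ and define

$$I(c)=\frac{c^2}2\,E\Big[\big(E[R_1^{-1}\mid\mathcal Y_{1,\infty}]\big)^2\Big].\tag{3.7}$$

We first show that the growth rate of $L_\varepsilon$ is stable under changes of the sensor.

**Lemma 7.** *Let $h_1,h_2$ be sensors with $\limsup_{y\downarrow0}y|h_i(y)|\le K$ and $\limsup_{y\downarrow0}y|h_1(y)-h_2(y)|\le\delta$. Construct $Y^1,Y^2$ from the same pair $(R,W)$, with likelihoods $L^1,L^2$. Then a.s.*

$$\limsup_{v\to\infty}\frac1v\big|\log L^1_\varepsilon(Y^1)-\log L^2_\varepsilon(Y^2)\big|\le\delta(K+\delta).$$

**Proof.** Norms, scalar products and Wiener integrals are taken over $[\varepsilon,1]$. Put $a_i=h_i(R)$ and $d=a_2-a_1$. Let primes refer to an independent copy $R'$, with expectation $E'$. Then

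$$L^i_\varepsilon(Y^i)=E'e^{\Psi_i},\qquad\Psi_i=\langle a_i',dW\rangle+\langle a_i',a_i\rangle-\tfrac12\|a_i'\|^2 .$$

Define $W'$ by $dY^1=a_1'\,ds+dW'$. Expanding,

$$\Psi_2-\Psi_1=\langle d',dW'\rangle-\tfrac12\|d'\|^2+\langle a_2',d\rangle.\tag{3.8}$$

Fix $K_1>K$ and $\delta_1>\delta$. By (3.1) and the strong law for Brownian motion, the event

$$E_v=\big\{\|a_2\|\le K_1\sqrt v,\ \ \|d\|\le\delta_1\sqrt v,\ \ |\langle d,dW\rangle|\le\delta_1^2v/2\big\}$$

holds for all large $v$, a.s.

Under the weight $e^{\Psi_1}/E'e^{\Psi_1}$, the path $R'$ and the increments of $W'$ on $[\varepsilon,1]$ have the conditional law of $R$ and those of $W$, given $\mathcal Y^1_{\varepsilon,1}$. So (3.8) shows that on $E_v$

$$\frac{L^2_\varepsilon(Y^2)}{L^1_\varepsilon(Y^1)}\ge e^{-\delta_1(K_1+\delta_1)v}\,P(E_v\mid\mathcal Y^1_{\varepsilon,1}).$$

Apply (F5) along rational $v$, use continuity, and exchange the two indices. ∎

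**Proposition 8.** *(i) If $yh(y)\to c\in[0,\infty)$ as $y\downarrow0$, then $v^{-1}\log L_\varepsilon\to I(c)$ $\Pi$-a.s.*

*(ii) The function $I$ is continuous and strictly increasing, and $c^2/\pi<I(c)<c^2/2$ for $c>0$.*

*(iii) If $h(y)=c/y$ and $I(c)=1$, then $\limsup\varepsilon L_\varepsilon>0$ $\Pi$-a.s.*

**Proof.** Let $h(y)=c/y$ and $\widehat a_s=E[c/R_s\mid\mathcal Y_{s,\infty}]$. By (F3), $\sqrt s\,\widehat a_s$ is a stationary ergodic function of $\log s$, with second moment $2I(c)$. We apply the innovation theorem and the likelihood formula for Itô processes [10, Chapter 7], with time running downward from $1$. They give

$$\log\widetilde L_\varepsilon=\int_\varepsilon^1\widehat a_s\,d\widehat W_s+\frac12\int_\varepsilon^1\widehat a_s^{\,2}\,ds ,$$

where $\widehat W$ is a Brownian motion in that direction of time and the first integral is a backward Itô integral. The ergodic theorem and the strong law for martingales yield $v^{-1}\log\widetilde L_\varepsilon\to I(c)$. Proposition 3(i) and Lemma 7 now prove (i).

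By the chain rule for conditional densities and by scaling, $n-\log\widetilde L_{e^{-n}}$ is the $n$-th partial sum of a stationary sequence. If $I(c)=1$, its average tends to $0$. By (F6), almost surely it does not tend to $+\infty$. With Proposition 3(i) this proves (iii).

For (ii), continuity follows from (i) and Lemma 7. Write $I(c)=c^2m(c)/2$. For $c'<c$, the observation with parameter $c'$ is obtained from the one with parameter $c$ by multiplying by $c'/c$ and adding independent noise. So $m$ is nondecreasing. Jensen's inequality gives $2/\pi\le m\le1$, and hence $I$ is strictly increasing.

Let $c>0$. Since $s\mapsto R_s^{-1}$ is continuous in $L^2$, the covariance of $R_1^{-1}$ and $Y_{1+\delta}-Y_1$ is positive for small $\delta$. The conditional expectation in (3.7) is thus not constant, and $m(c)>2/\pi$.

If $m(c)=1$, then $R_1$ is a.s. a function of the increments of $Y$ on $[1,\infty)$. Deleting the signal on $[1,2]$ changes the law of $(R,Y)$ to an equivalent one, so this would remain true. But under the new law $R_1$ has a conditional density given those increments and $R|_{[2,\infty)}$. Hence $m(c)<1$. ∎

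There is therefore a unique $c_*$ with

$$I(c_*)=1,\qquad\sqrt2<c_*<\sqrt\pi .$$

**Theorem 9.** *Assume conditions 1–4. The following hold for every control, with limits taken as $x\downarrow\zeta$.*

*(i) If $c(x)\to c\in[0,c_*)$, then $\tau$ is hidden.*

*(ii) If $c(x)\to c\in(c_*,\infty]$, then $\tau$ is predictable.*

*(iii) If $\int_\zeta^{\zeta+1}(c(x)-c_*)^2\,\frac{dx}{x-\zeta}<\infty$, then $\tau$ is predictable.*

*(iv) Whether or not $c(x)$ converges, $\tau$ is hidden if $\limsup|c(x)|<\sqrt2$, and predictable if $\liminf c(x)>\sqrt\pi$.*

**Proof.** For finite $c$, Proposition 8 gives $L_\varepsilon=\varepsilon^{-I(c)+o(1)}$. So (i) and (ii) follow from parts (ii) and (i) of Theorem 6. The case $c=\infty$ is contained in (iv).

For $h(y)=c_*/y$, predictability follows from Proposition 8(iii) and Theorem 6(iii). Under the hypothesis of (iii), $\int_0^\tau(h(X_t)-c_*/X_t)^2dt<\infty$ a.s. by (F1). By (F4) the two sensors give equivalent laws of $Z$, and Theorem 5 proves (iii).

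For (iv), suppose $\limsup y|h(y)|\le K<\sqrt2$ and let

$$\Lambda_\varepsilon=\exp\Big(\int_\varepsilon^1h(R)\,dY-\frac12\int_\varepsilon^1h(R)^2ds\Big).$$

Given $R$, the ratio $L_\varepsilon/\Lambda_\varepsilon$ is a nonnegative martingale in $v$, so it is a.s. bounded. By (3.1), $\log\Lambda_\varepsilon\le(K^2/2+o(1))v$, and Theorem 6(ii) applies.

Next suppose $\liminf yh(y)\ge K>\sqrt\pi$. With $k=K\sqrt{2/\pi}$ let

$$\Lambda'_\varepsilon=\exp\Big(k\int_\varepsilon^1s^{-1/2}dY_s-k^2v/2\Big).$$

Then $\Lambda'_\varepsilon/L_\varepsilon$ is a nonnegative $\Pi$-martingale, so it is a.s. bounded. By (3.1), $\log\Lambda'_\varepsilon\ge(K^2/\pi-o(1))v$, and Theorem 6(i) applies. ∎

Below the threshold, the same function $I$ measures how much is learned about $\tau$.

**Theorem 10.** *Assume conditions 1–4 and $c(x)\to c\in[0,c_*)$ as $x\downarrow\zeta$. Let $\pi^u$ be the conditional law of $\tau$ given $\mathcal G_\infty$ under $P^u$. Then a.s.*

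$$\lim_{\varepsilon\downarrow0}\frac{\log\pi^u([\tau-\varepsilon,\tau+\varepsilon])}{\log\varepsilon}=1-I(c).$$

*Thus $\pi^u$ has full support and exact dimension $1-I(c)$. It has no atoms, and it is singular to Lebesgue measure if $c>0$.*

**Proof.** In the reduced model the law of $Z$ is equivalent to $w$, so we can write

$$P(Z\in dz,\ \tau\in dt)=w(dz)\,A(z,dt).\tag{3.9}$$

The measure $\pi^u$ is a.s. equivalent to $A(Z,\cdot)$. By the differentiation theorem for Radon measures [11, Chapter 2], it suffices to treat $A$. Put $B_k(t)=[t-2^{-k},t+2^{-k}]$.

*Upper bound on the mass.* Fix $a\in(I(c),1)$ and use (3.4) with $\psi(\varepsilon)=\varepsilon^{-a}$. Let $A^K(dt)=1_{H^t}A(dt)$. By Propositions 3 and 8 and Lemma 2, $P(Z\in H^\tau)\to1$ as $K\to\infty$.

By Lemma 4, the bound (3.5) holds for $A^K$. Summing over the dyadic intervals $J$ of length $2^{-k}$,

$$E_w\int A^K(B_k(t))\,A^K(dt)\le3\sum_JE_w[A^K(J)^2]\le\frac{6K}{1-a}\,2^{-k(1-a)} .$$

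For $\gamma<1-a$ it follows that $\sum_k2^{k\gamma}A^K(B_k(t))<\infty$ for $A^K$-a.e. $t$, almost surely. By the differentiation theorem, $A^K(B_k(t))/A(B_k(t))\to1$ for $A^K$-a.e. $t$. Letting $K\to\infty$, $\gamma\uparrow1-a$ and $a\downarrow I(c)$ shows that the lower limit is at least $1-I(c)$.

*Lower bound on the mass.* Let $\delta=2^{-k}$. For $q\in\mathbb D_k$ put $J_q=(q,q+3\delta]$ and $m_q=\int_{J_q}\ell^s_q\,ds$. By (3.9) and Lemma 2,

$$P\big(\tau\in J_q,\ A(J_q)\le k^{-2}m_q\big)\le k^{-2}E_wm_q=k^{-2}P(\tau\in J_q).$$

The sum over $q\in\mathbb D_k$ is at most $3k^{-2}$. By Borel–Cantelli, for all large $k$ we have $A(J_q)>k^{-2}m_q$ for the index $q$ with $\tau-q\in(\delta,2\delta]$.

Now apply the last inequality in (3.2) for $s\in[q+2\delta,q+3\delta]$, and then Propositions 3 and 8:

$$m_q\ge3^{-3/2}\,\delta\,\ell^\tau_q=\delta^{\,1-I(c)+o(1)} .$$

Since $J_q\subset B_{k-1}(\tau)$, the upper limit is at most $1-I(c)$. The last assertions follow because $1-I(c)$ is positive, and is less than $1$ when $c>0$. ∎

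## 4 Applications

We draw consequences for default modelling, compare white noise with counting observations, and return to the investor of [12].

### 4.1 Loss of mass in the Zakai equation and default intensities

Consider the reduced model. Since $E_wM_q=P(\tau>q)$ is continuous in $q$, $M$ extends to a càdlàg $w$-supermartingale. It is the total mass of the Zakai solution.

Suppose $\tau$ is predictable. The identity $E_wM_\rho=P(\tau>\rho(Z))$ holds for stopping times $\rho$ with finitely many dyadic values, by Lemma 2. It extends to bounded stopping times by approximation from above and uniform integrability of reversed supermartingales. For the times (3.3) it gives $E_wM_{\rho_n\wedge t}=1$. Under $w$ these times tend to infinity. So $M$ is a local martingale, although $E_wM_t<1$ for $t>0$.

Suppose instead that $\tau$ is hidden, and define $A$ by (3.9). On $\{\tau\le t\}$ the increments of $Z$ after $t$ form an independent Brownian motion, so $A_t=A([0,t])$ is adapted. We have $M_t=E_w[A((t,\infty))\mid\mathcal W_t]>0$, and $M+A$ is a martingale. Thus $A$ is the mass lost through the boundary. As $A$ is predictable, increasing and nonzero, $M$ is not a local martingale.

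Under the hypotheses of Theorem 10, $A$ is continuous. For $s<t$ and $D\in\mathcal W_s$, optional projection gives

$$P(Z\in D,\ s<\tau\le t)=E_w\Big[1_D\int_s^tA((r,\infty))\frac{dA_r}{M_r}\Big]=E\Big[1_D(Z)\int_s^t1_{\{r<\tau\}}\frac{dA_r}{M_r}\Big].$$

So $\int_0^{t\wedge\tau}dA_r/M_r$ is the compensator of $\tau$ in the progressive enlargement of $(\mathcal G_t)$ by $\tau$. Its continuity and singularity are preserved by equivalent changes of measure. We have shown:

**Theorem 11.** *In the reduced model, the mass $M$ is a local martingale under $w$ if and only if $\tau$ is predictable, and it is then a strict local martingale. Under conditions 1–4, if $c(x)\to c\in(0,c_*)$, then $\tau$ is totally inaccessible in the progressive enlargement and its compensator is singular. In particular, $\tau$ has no intensity.*

### 4.2 Counting observations

Let $\nu$ be finite and put $\bar\lambda(x)=\int\lambda(x,\xi)\,\nu(d\xi)$. Then

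$$e\le\bar\lambda+\nu(\mathbb R_0),\qquad\bar\lambda\le2e+2\nu(\mathbb R_0).$$

So $\bar\lambda$ is locally bounded, and condition 4 fails exactly when $\int_\zeta^{\zeta+1}(x-\zeta)\bar\lambda(x)\,dx=\infty$. In that case (F1) shows that $N$ has finitely many atoms before each $t<\tau$ and infinitely many before $\tau$. Their times announce $\tau$. This proves:

**Theorem 12.** *Assume conditions 1–3 and $\nu(\mathbb R_0)<\infty$. If $\int_\zeta^{\zeta+1}(x-\zeta)\bar\lambda(x)\,dx=\infty$, then $\tau$ is predictable for every $h$. Otherwise condition 4 holds, and the alternative in Theorem 5 is decided by $h$ alone.*

The scale-invariant rate $\bar\lambda(x)=k/(x-\zeta)^2$ therefore makes $\tau$ predictable for every $k>0$, in contrast with Theorem 9. We do not treat infinite $\nu$ when condition 4 fails.

### 4.3 Consumption above a floor

As in [12], let

$$dX_t=(\mu X_t-u_t)\,dt+\sigma X_t\,dB^X_t,$$

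with $\sigma,\zeta>0$. We restrict consumption to $U=[0,\bar u]$, so that condition 1 holds. Since $P^u(\tau<T)>0$ for every $u$, the floor can be respected only by stopping. Let $r\in(0,1)$, $\theta>0$ and $EX_0^r<\infty$, and put

$$J(u,\rho)=E^u\Big[\int_0^\rho\frac{u_t^r}r\,dt+\theta X_\rho^r\Big].$$

Let $J_{\rm safe}$ be the supremum of $J(u,\rho)$ over controls and $(\mathcal G_t)$-stopping times $\rho\le T$ with $\rho<\tau$ a.s. Let $J_{\rm free}$ be the supremum of $J(u,\rho\wedge\tau)$ without the last constraint.

If $\tau$ is hidden, (2.2) forces $\rho=0$. If $\tau$ is predictable, then $\rho\wedge\rho_n$ is safe and increases to $\rho\wedge\tau$. Up to $T\wedge\tau$, wealth is dominated by a geometric Brownian motion, so $J(u,\rho\wedge\rho_n)\to J(u,\rho\wedge\tau)$.

Now let the investor receive the leverage ratio in white noise of size $\varrho>0$:

$$\varrho\,dZ_t=\frac{X_t}{X_t-\zeta}\,dt+\varrho\,dB^Z_t.\tag{4.1}$$

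Then $c(x)=x/(\sigma\varrho\zeta)$. It tends to $1/(\sigma\varrho)$ at a linear rate, so Theorem 9 covers every value of $\sigma\varrho$.

**Theorem 13.** *In the model above, assume conditions 2–4. If $\tau$ is hidden, then $J_{\rm safe}=\theta EX_0^r$ and no safe plan consumes anything. This is the case for the sensor $h(x)=mx$ of [12]. If $\tau$ is predictable, then $J_{\rm safe}=J_{\rm free}$. For the observation (4.1), $\tau$ is predictable if and only if*

$$\sigma\varrho\le1/c_* ,$$

*whatever the drift, the floor, the initial law and the consumption policy.*

**Remark 14.** If $\mu>(1-r)\sigma^2/2$, the choice $u=0$, $\rho=T$ shows that $J_{\rm free}>\theta EX_0^r$, by an amount independent of $\varrho$. The safe value is then discontinuous in the noise level at $\varrho=1/(c_*\sigma)$.
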